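# Optimal Regret–Equilibrium Tradeoff in Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an online learner that must keep the norm of the sum of its gradients below a budget $Q$ at all times. This is a quantitative form of gradient equilibrium, which expresses unbiasedness in regression and long-run coverage in conformal prediction. We determine the least regret compatible with the budget over $T\gg Q^2$ rounds, including the leading constant. In normalized units, it is $T/(2Q\ln Q)$ for Lipschitz restorative losses and $\pi^2T/(8Q^2)$ for smooth, strongly convex losses. Gradient descent incurs regret of order $T/Q$ in both cases. The first improvement requires randomization, and the second requires a nonlinear update. We also find the exact constant for debiasing a predictor on $d$ overlapping groups. The regret is multiplied by $4^{d-1}$ when memberships are adversarial, and by at most $d$ when they are i.i.d. Our policies treat the gradient sum as a two-sided queue and adapt the probabilistic two-price idea of Yang, Varma and Ying [1].

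## 1 Introduction

An online learner plays points $\theta_1,\theta_2,\dots$ against losses $\ell_1,\ell_2,\dots$. It is in *gradient equilibrium* if the average of the gradients $\nabla\ell_t(\theta_t)$ tends to zero. For the squared loss, this says that the predictions are unbiased. For the quantile loss, it says that prediction sets cover at the nominal frequency. With group indicators as features, it gives these guarantees on every group.

Angelopoulos, Jordan and Tibshirani [3] introduced this property and showed that it neither implies nor follows from vanishing regret. Gradient descent can provide both, with the step size trading one against the other. A step size of order $1/Q$ keeps the gradient sum of order $Q$ and adds regret of order $T/Q$. To our knowledge, the best possible tradeoff was not known, even for the scalar squared loss.

A similar question has been answered for two-sided markets. Yang, Varma and Ying [1], building on [2], let a learning algorithm propose a price and randomly perturb it by $\alpha$ when a queue is nonempty. The queue then has length of order $1/\alpha$. The first-order cost of the perturbations cancels because the flows must balance, leaving a cost of order $\alpha^2$ per round.

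We apply this idea with the gradient sum in the role of the queue. Here the cancellation holds against an adversary and around an arbitrary reference sequence. For Lipschitz losses, an exponentially distributed perturbation beats every deterministic learner by a factor $\ln Q$. For strongly convex losses, we obtain the inverse-square law. All of these bounds have matching lower bounds.

### 1.1 Related Work

Constant-step gradient descent is the basic algorithm of [3] and of adaptive conformal inference [4]. Momentum is studied in [5], and [6] proves that gradient equilibrium and Blackwell approachability are equivalent. We show that no fixed schedule of step sizes and momentum reaches the optimal tradeoff for the squared loss.

The closest work concerns online conformal prediction. Following [7], the papers [8, 9] determine how worst-case long-run coverage trades against training-conditional coverage on i.i.d. data. Their objective measures the size of the mean gradient of a scalar quantile loss. Ours is the loss itself, on adversarial data and in any dimension. Recalibration [10] also compares losses with a given predictor, but under a constraint on calibration error.

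Several ingredients have precedents. Inverse-square laws for stochastic buffers appear in [2, 11], and a related controlled random walk appears in [12]. Their connection with Dirichlet eigenvalues is classical [15]. A tangent function of the accumulated error is used in conformal PID control [13]. The integration-by-parts identity for exponential scaling is used in [14]; our gain comes from the boundary term created by truncating it. Lemma 4 is a version of Bárány's argument for balancing games [16].

## 2 Problem Formulation

In round $t$, a reference point $b_t\in\mathbb R^d$ is revealed. It may come from a trained model or from another online algorithm. The adversary chooses $\ell_t$ knowing the past, but not the learner's current random draw. The learner plays $\theta_t=b_t+v_t$ and then observes $\ell_t$. Define
$$f_t(v)=\ell_t(b_t+v)-\ell_t(b_t),\qquad g_t=\nabla f_t(v_t),\qquad S_t=\sum_{s\le t}g_s .$$
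Each loss is continuously differentiable or convex. In the convex case, $\nabla f_t$ is a measurable choice of subgradient. We treat two classes of losses separately.

**Assumption 1 (Lipschitz and restorative).** For constants $h>0$ and $0<\gamma\le G$, we have $\|\nabla f_t(v)\|\le G$ for all $v$, and $\langle\nabla f_t(v),v\rangle\ge\gamma\|v\|$ whenever $\|v\|\ge h$.

**Assumption 2 (Strongly convex).** Each $f_t$ is $\mu$-strongly convex and $L$-smooth, and $\|\nabla f_t(0)\|\le G$.

Assumption 1 is a restorative condition in the sense of [3] and does not require convexity. It holds for the quantile loss with bounded scores and references. Assumption 2 holds for the squared loss when the reference has bounded residuals.

**Objectives:** A learner has *budget* $Q$ if $\max_{t\le T}\|S_t\|\le Q$ almost surely against every adversary. Its average gradient after $t$ rounds then has norm at most $Q/t$. Its *regret* is $R(T)=\sum_{t\le T}f_t(v_t)$.

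**Baseline:** Regret is measured against the reference sequence. Any regret guarantee of the reference therefore passes to the learner with $R(T)$ added. Corollary 1 treats the best fixed point in hindsight.

**Features:** Let $\mathcal Z$ be a finite set of nonzero, pairwise nonparallel vectors spanning $\mathbb R^d$. In the *feature model*, the learner sees $z_t\in\mathcal Z$ and adds a scalar offset $v_t$ to a scalar reference prediction. The scalar loss $f_t$ satisfies Assumption 2. The budget applies to $S_t=\sum_{s\le t}f_s'(v_s)z_s$, in an arbitrary norm $\|\cdot\|_B$ with unit ball $B$. For group indicators and the squared loss, the coordinates of $S_t$ are the cumulative biases on the groups.

**Definition of the optimal tradeoff:** Let $R^*(T,Q)$ be the infimum, over learners with budget $Q$, of the worst-case value of $\mathbb E R(T)$. Without features, we also take the supremum over $d$: our upper bounds are dimension-free, and our lower bounds use $d=1$.

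**Notation:** The norm $\|\cdot\|$ is Euclidean. The symbol $\sim$ means that the ratio tends to one as $Q\to\infty$ and $T/Q^2\to\infty$, with the other parameters fixed. Outside Appendix A we normalize to $G=h=1$ under Assumption 1 and to $G=\mu=1$ under Assumption 2. This is done by replacing $f(v)$ with $f(hv)/(Gh)$ or $\mu f(Gv/\mu)/G^2$, respectively, and $Q$ with $Q/G$.

## 3 Main Results

The optimal tradeoffs are summarized below. Formal statements are in Appendix A.

| Setting | Optimal regret |
|---|---|
| Assumption 1 | $\sim T/(2Q\ln Q)$ |
| Assumption 1, convex losses, deterministic learners | $\sim T/(2Q)$ |
| Assumption 2 | $\sim \pi^2T/(8Q^2)$ |
| Adversarial features | $\sim \pi^2\Gamma^2T/(8Q^2)$ |
| I.i.d. features | $\sim \lambda T/(2Q^2)$ |

Here
$$\Gamma=\max_{\epsilon_z\in\{\pm1\}}\Big\|\sum_{z\in\mathcal Z}\epsilon_z z\Big\|_B,\qquad 
\lambda=\inf_{0\ne u\in H_0^1(\operatorname{int}B)}\frac{\int\nabla u^\top\Sigma\,\nabla u}{\int u^2},\qquad \Sigma=\mathbb E[z_tz_t^\top].$$

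**Intuition:** Holding a random walk within distance $Q$ of the origin takes an average drift of order $1/Q$. With curvature, the cost of a drift is its square. Without curvature, the adversary would like to charge a fixed amount $k$ per unit of drift. It can do so only if the mean gradient grows no faster than $e^{r/k}$ in the offset $r$. The mean gradient must rise from about $1/Q$ to a constant by $r=1$, so $k$ is at most about $1/\ln Q$.

**Comparison with [3, 4, 5]:** Under Assumption 1, the first two rows separate our policy from every deterministic method. In conformal prediction, they give a guaranteed coverage error of $Q/T$ with expected quantile-loss regret $O(T/(Q\ln Q))$.

For the squared loss, call a learner *linear* if $v_t$ is a fixed affine function of the past labels. Gradient descent and momentum methods with predetermined schedules are linear.

**Lemma 1.** *Let $b_t=0$ and $\ell_t(\theta)=\frac12(\theta-y_t)^2$ with $y_t\in\{\pm1\}$. If $T\ge16Q$, every linear learner with budget $Q$ has worst-case regret at least $T/(256Q)$.*

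The proof is in Appendix B. For example, linear learners need a budget of order $\sqrt T$ to have regret $O(\sqrt T)$, whereas a budget of order $T^{1/4}$ suffices for ours.

**Scaling with the number of groups:** Take $\mathcal Z=\{0,1\}^d\setminus\{0\}$ and the maximum norm. Then $\Gamma=2^{d-1}$, and it is asymptotically optimal to debias every membership pattern separately. For i.i.d. memberships, the test function $u(x)=\prod_j\cos(\pi x_j/2)$ gives $\lambda\le\frac{\pi^2}{4}\operatorname{tr}\Sigma$. The factor $4^{d-1}$ is thus replaced by at most $\operatorname{tr}\Sigma\le d$, the mean number of groups per individual. The labels may still be adversarial.

## 4 Algorithm

### 4.1 Probabilistic Policy for Lipschitz Losses

Let $w=Q/\ln Q$, with $Q$ large enough that $\gamma w\ge1$ and $Q>w+2$. Let $k_0>0$ be the unique solution of $k_0e^{-1/k_0}=1/(\gamma^2w)$. Set
$$q_1=Q-w-1,\qquad \eta=\frac{k_0}{q_1-1},\qquad k(s)=\eta s+\frac{2}{\gamma w}(s-q_1)_+ .$$
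In round $t$, write $S=S_{t-1}$ and, if $S\neq0$, $n=-S/\|S\|$.

**(1) Empty queue:** If $S=0$, play $v_t=0$.

**(2) Random perturbation:** If $0<\|S\|<Q-1$, draw an independent exponential variable $E_t$ with mean one. Play $v_t=\min\{k(\|S\|)E_t,\,1\}\,n$.

**(3) Threshold:** If $\|S\|\ge Q-1$, play $v_t=n$.

### 4.2 Tangent Policy for Strongly Convex Losses

Given $a,\kappa>0$ and $c\ge3L^2$, define
$$\sigma(r)=\frac\kappa a\arctan\frac ra+cr,\qquad \chi=\sigma^{-1},\qquad \Psi(S)=\int_0^{\|S\|}\chi(s)\,ds .$$
The policy plays $v_t=-\nabla\Psi(S_{t-1})$. We take $a$ of order $1/Q$, so the offset is of order $1/Q$ unless the queue is nearly full. The term $cr$ prevents a single gradient from overshooting the budget.

### 4.3 Policies with Features

For adversarial features, run one scalar tangent policy with budget $Q/\Gamma$ for each $z\in\mathcal Z$.

For i.i.d. features, split $S$ into a large shared queue and one small queue per feature. The shared queue is steered by the principal eigenfunction of $B$. The small queues take over when the shared queue is close to the boundary. Appendix E.3 gives the details.

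### 4.4 Computational Complexity

The first policy takes $O(d)$ operations per round. The second also inverts one increasing scalar function. The policy for i.i.d. features needs an eigenfunction, and we do not claim that it is efficient in high dimension.

## A Formal Statements of Theoretical Results

### A.1 Theoretical Bounds

**Theorem 1.** *Under Assumption 1,*
$$R^*(T,Q)\sim\frac{G^2h\,T}{2Q\ln Q}.$$
*The lower bound holds for i.i.d. convex losses. For convex losses and deterministic learners, the optimal regret is instead $\sim G^2hT/(2Q)$.*

**Theorem 2.** *Under Assumption 2,*
$$R^*(T,Q)\sim\frac{\pi^2G^4\,T}{8\mu Q^2}.$$
*If $\epsilon=(L^2G/(\mu^2Q))^{1/3}\le1/4$, a tangent policy has budget $Q$ and regret at most $e^{10\epsilon}(1-3\epsilon)^{-2}$ times this expression, for every $T$ and every loss sequence.*

**Theorem 3.** *Consider the feature model.*

*(a) If the features are adversarial, then $R^*(T,Q)\sim\pi^2G^4\Gamma^2T/(8\mu Q^2)$.*

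*(b) Suppose each $z_t$ is drawn, independently of the past, from a known law $p$ with full support on $\mathcal Z$. The adversary chooses $f_t$ after seeing $z_t$. Then $R^*(T,Q)\sim G^4\lambda T/(2\mu Q^2)$. The policies attaining this rate keep the budget on every feature sequence.*

**Corollary 1.** *Let $b_t\equiv0$, and measure regret against the best fixed point of $\mathbb R^d$. For all sufficiently large $T$ and $Q$, the minimax expected regret with budget $Q$ is*

- *$\Theta\big(\sqrt T+T/(Q\ln Q)\big)$ for convex losses satisfying Assumption 1;*
- *$\Theta\big(\ln T+T/Q^2\big)$ under Assumption 2.*

### A.2 Discussion

**When equilibrium is free:** By Corollary 1, the budget leaves the order of the regret unchanged exactly when $Q=\Omega(\sqrt T/\ln T)$ in the first case, and $Q=\Omega(\sqrt{T/\ln T})$ in the second.

**Limitations:** The sharp constants are asymptotic. Theorem 3 fixes $\mathcal Z$ before taking the limit, so it does not describe budgets that are small compared with $\Gamma$.

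## B Proof of Lemma 1

Write $S_t=c_t+\sum_{s\le t}A_{ts}y_s$, where $A_{ss}=-1$. The budget gives $\sum_s|A_{ts}|\le Q$ for each $t$. Since $v_t=S_t-S_{t-1}+y_t$, independent uniform signs give
$$\mathbb ER(T)=\frac12\sum_t\mathbb Ev_t^2\ge\frac12\sum_s\sum_{t>s}(A_{ts}-A_{t-1,s})^2 .$$
At most $T/4$ indices $s$ have $\sum_t|A_{ts}|>4Q$. Put $N=\lfloor8Q\rfloor\le T/2$. At least $T/4$ indices therefore satisfy both $s\le T-N$ and $\sum_t|A_{ts}|\le4Q$.

For each such $s$, one of the $N+1>8Q$ entries $A_{ss},\dots,A_{s+N,s}$ has absolute value below $1/2$. By the Cauchy–Schwarz inequality, the inner sum for this $s$ is at least $1/(4N)\ge1/(32Q)$. Hence $\mathbb ER(T)\ge T/(256Q)$. ∎

## C Proof of Theorem 1

### C.1 Bounding the Queue

If $\|S\|<Q-1$, then $\|S+g_t\|\le Q$. Otherwise $v_t=n$, and Assumption 1 gives
$$\|S+g_t\|^2\le\|S\|^2-2\gamma\|S\|+1\le\|S\|^2. \tag{1}$$
So the policy of Section 4.1 has budget $Q$.

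### C.2 Bounding the Regret

Use the Lyapunov function
$$\Phi(S)=\frac\eta2\|S\|^2+\frac1{\gamma w}(\|S\|-q_1)_+^2 .$$
Its gradient is $-kn$, where $k=k(\|S\|)$, and is zero at $S=0$. The squared distance to a ball has a 2-Lipschitz gradient. Therefore
$$\Phi(S+g_t)-\Phi(S)\le-k\langle g_t,n\rangle+\frac\eta2+\frac{\mathbf 1\{\|S\|>q_1-1\}}{\gamma w}. \tag{2}$$

Consider Step (2), and condition on the past and on $f_t$. The function $F(r)=f_t(rn)$ is Lipschitz, with $F(0)=0$ and $F'(r)=\langle\nabla f_t(rn),n\rangle$ almost everywhere. The radius $\|v_t\|$ has density $k^{-1}e^{-r/k}$ on $(0,1)$ and an atom of mass $e^{-1/k}$ at $1$. Thus
$$\mathbb Ef_t(v_t)=\int_0^1F'(r)e^{-r/k}\,dr,$$
$$k\,\mathbb E\langle g_t,n\rangle=\int_0^1F'(r)e^{-r/k}\,dr+ke^{-1/k}\langle\nabla f_t(n),n\rangle .$$
The integrals cancel, leaving
$$\mathbb E\big[f_t(v_t)-k\langle g_t,n\rangle\big]\le-\gamma ke^{-1/k}. \tag{3}$$
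If $\|S\|>q_1-1$, then $k\ge k_0$, and the right side of (3) is at most $-1/(\gamma w)$.

In Step (3), we have $k\ge2/\gamma$ and $f_t(n)\le1$. Hence $f_t(n)-k\langle g_t,n\rangle\le-1\le-1/(\gamma w)$. In Step (1), the regret, the linear term and the indicator in (2) all vanish.

In every case, $\mathbb E[f_t(v_t)+\Phi(S_t)-\Phi(S_{t-1})]\le\eta/2$. Since $\Phi\ge0=\Phi(0)$, summing gives $\mathbb ER(T)\le\eta T/2$. Finally, $1/k_0+\ln(1/k_0)=\ln(\gamma^2w)$, so $k_0\sim1/\ln Q$ and $\eta\sim1/(Q\ln Q)$.

### C.3 Lower Bound for Randomized Learners

Let $d=1$, $\delta=1/(Q\ln^2Q)$ and $k=1/\ln(1+1/\delta)$. Define
$$\bar g(v)=\operatorname{sign}(v)\min\{1,\ \delta(e^{|v|/k}-1)\}.$$
Draw the $y_t$ independently from the continuous distribution function $(1+\bar g)/2$, so that $|y_t|<1$. The loss $f_t(v)=|v-y_t|-|y_t|$ satisfies Assumption 1 and has mean gradient $\bar g(v)$. Also,
$$\mathbb Ef_t(v)=\int_0^{|v|}\bar g(r)\,dr\ge k|\bar g(v)|-\delta. \tag{4}$$
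Indeed, for $|v|\le1$ the integral equals $k|\bar g(v)|-\delta|v|$. Beyond that point, it increases while $|\bar g|$ stays constant.

Since $g_t^2=1$ almost surely and $|S_{t-1}|\le Q$,
$$\mathbb E[S_t^2-S_{t-1}^2]\ge1-2Q\,\mathbb E|\bar g(v_t)|.$$
This is the quadratic drift argument of [1, Lemma 1]. Summing over $t$ and using (4),
$$\mathbb ER(T)\ge k\,\frac{T-Q^2}{2Q}-\delta T\sim\frac{T}{2Q\ln Q}.$$

### C.4 Deterministic Learners

Gradient descent, $v_t=-S_{t-1}/(Q-1)$, has budget $Q$ for large $Q$ by the argument in (1). For convex losses,
$$f_t(v_t)\le\langle g_t,v_t\rangle=\frac{\|g_t\|^2+\|S_{t-1}\|^2-\|S_t\|^2}{2(Q-1)}.$$
Hence $R(T)\le T/(2(Q-1))$.

For the lower bound, use $f_t(v)=|v-y_t|-1$ with $y_t\in\{\pm1\}$ and subgradient $y_t$ at the kink. The adversary can compute $v_t$ in advance.

- If $|v_t|<1$, then $f_t(v_t)+S_{t-1}g_t/Q=-y_t(v_t+S_{t-1}/Q)$. Choose $y_t$ to make this nonnegative.
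- If $|v_t|\ge1$, choose $y_t=-\operatorname{sign}(v_t)$. Then $f_t(v_t)\ge1$, so the same quantity is nonnegative.

Since $g_t^2=1$, we get $f_t(v_t)+(S_t^2-S_{t-1}^2)/(2Q)\ge1/(2Q)$. Thus $R(T)\ge(T-Q^2)/(2Q)$. ∎

## D Proof of Theorem 2

The following one-step bound is proved in Appendix G.

**Lemma 2.** *Let $f$ satisfy Assumption 2 with $f(0)=0$, and let $\|S\|\le\sigma(3)$. Put $v=-\nabla\Psi(S)$, $r=\|v\|$ and $g=\nabla f(v)$. Then $\|S+g\|\le\sigma(3)$, and*
$$f(v)+\Psi(S+g)-\Psi(S)\le\frac\beta2(a^2+r^2)-\frac{r^2}2,\qquad\text{where }\ \beta=\frac{e^{4L/\sqrt{\kappa c}}}{\kappa}+\frac{L^2}c .$$

With $\epsilon=(L^2/Q)^{1/3}\le1/4$, choose
$$c=\frac{L^2}{\epsilon^2}=\epsilon Q,\qquad\kappa=e^{5\epsilon},\qquad a=\frac{\pi\kappa}{2(1-3\epsilon)Q}.$$
Then $\sigma(3)\le\pi\kappa/(2a)+3c=Q$ and $\beta\le e^{-\epsilon}+\epsilon^2\le1$. By Lemma 2 and induction, the policy has budget $Q$. Summing the one-step bound gives $R(T)\le a^2T/2$, which is the stated upper bound.

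The lower bound is the case $d=1$, $\mathcal Z=\{1\}$ of Appendix E.1. ∎

## E Proof of Theorem 3

Both lower bounds use $f_t(v)=\frac12v^2-y_tv$ with $y_t\in\{\pm1\}$, so that $f_t'(v)=v-y_t$. We need two lemmas, proved in Appendices H and I.

**Lemma 3.** *Let $Q\ge1$. Let $\phi$ be convex and $C^3$ on an interval $I$, with $|\phi'|\le M/Q$ and $|\phi'''|\le M/Q^3$. If $s$, $s+v-1$ and $s+v+1$ lie in $I$, then*
$$\frac{v^2}2+\frac{\phi(s+v-1)+\phi(s+v+1)}2-\phi(s)\ge\frac{\phi''(s)-\phi'(s)^2}2-\frac{C_M}{Q^3},$$
*where $C_M$ depends only on $M$.*

**Lemma 4.** *Let $K\subseteq B$ be nonempty, compact and convex. Suppose that for every $z\in\mathcal Z$, each point of $K$ lies on a translate of $[-\alpha,\alpha]z$ contained in $K$. Then $\alpha\Gamma\le1$.*

### E.1 Adversarial Features

For the upper bound, let $s_z$ be the queue of the scalar policy for feature $z$. Then $S=\sum_zs_zz$ and $|s_z|\le Q/\Gamma$, so $\|S\|_B\le Q$. Adding the regret bounds of Appendix D over $z$ gives the claim.

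For the lower bound, suppose that learners with budget $Q$ have expected regret at most $\rho_0T/Q^2$, where $0<\rho_0<\pi^2\Gamma^2/8$, along a sequence with $Q\to\infty$ and $T/Q^2\to\infty$.

We may assume that these learners are deterministic. To see this, replace each $v_t$ by its mean on the given input sequence. The queue is affine in the offsets and the regret is convex in them, so both guarantees are preserved.

Choose constants $\rho_1$, $\omega>0$ and $\alpha$ such that
$$\rho_0<\rho_1<\frac{\omega^2}2,\qquad \frac1\Gamma<\alpha<\frac{\pi}{2\omega},$$
and put $D=-\ln\cos(\omega\alpha)$.

A *history* $H$ is a sequence of $t\le T$ pairs $(z,y)$. Let $S(H)$ and $R(H)$ be its queue and regret. Define
$$W(H)=R(H)-\frac{\rho_1t}{Q^2},\qquad \mathcal H_j=\{H:W(H)\ge-j(D+1)\},$$
$$K_j=\operatorname{conv}\{S(H)/Q:H\in\mathcal H_j\}.$$
The sets $K_j$ are nonempty, increasing and contained in $B$. Let $J$ be the largest integer with $J(D+1)<(\rho_1-\rho_0)T/Q^2$. Then $J\to\infty$, and the regret guarantee implies that no history in $\mathcal H_J$ has length $T$.

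**Step 1: the queue must have room to move in each direction.** Fix $j<J$, $H\in\mathcal H_j$ and $z\in\mathcal Z$. Consider extensions $H'$ of $H$ that use only the feature $z$. Write $S(H')=S(H)+sz$, and let $A$ be the set of coordinates $s$ of those extensions that belong to $\mathcal H_{j+1}$. Note that $0\in A$. We claim that $\max A-\min A>2\alpha Q$.

Otherwise, $A$ is contained in some interval $I=[s_0-\alpha Q,s_0+\alpha Q]$. On $I$, the convex function
$$\phi(s)=-\ln\cos\big(\omega(s-s_0)/Q\big)$$
takes values in $[0,D]$ and satisfies $\phi''-\phi'^2=\omega^2/Q^2$. It meets the conditions of Lemma 3 with $M$ depending only on $\omega$ and $\alpha$.

Call an extension $H'$ *good* if $s\in I$ and $W(H')+\phi(s)\ge W(H)$. The history $H$ itself is good. A good extension has $W(H')\ge W(H)-D$, so it belongs to $\mathcal H_J$ and has length less than $T$.

One round decreases $W$ by at most $\frac12+\rho_1/Q^2\le1$. Both one-round continuations of a good extension therefore belong to $\mathcal H_{j+1}$, and their coordinates lie in $I$. By Lemma 3, their average change in $W+\phi$ is at least
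$$\frac{\omega^2/2-\rho_1}{Q^2}-\frac{C_M}{Q^3},$$
which is positive for large $Q$. So one of them is good. Repeating this produces a good extension of length $T$, a contradiction.

**Step 2: passing to the limit.** By Step 1, each point $S(H)/Q$ with $H\in\mathcal H_j$ lies on a translate of $[-\alpha,\alpha]z$ contained in $K_{j+1}$. Taking convex combinations extends this to every point of $K_j$.

The nonempty compact convex subsets of $B$ form a compact space in the Hausdorff metric. Since $J\to\infty$, we can choose $j<j'\le J$ so that the distance between $K_j$ and $K_{j'}$ tends to zero. Along a subsequence, both converge to the same set $K$.

Every $x\in K$ is a limit of points of $K_j$. The segments through these points lie in $K_{j'}$ and have a convergent subsequence. Hence $K$ satisfies the hypothesis of Lemma 4, which contradicts $\alpha\Gamma>1$.

### E.2 Lower Bound for I.I.D. Features

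We use the following classical fact. The first Dirichlet eigenfunction of the Laplacian on a bounded convex domain is positive and smooth in the interior, tends to zero at the boundary, and is log-concave [17].

After a linear change of variables, this gives such a function $u$ on $B$, with $-\operatorname{tr}(\Sigma\nabla^2u)=\lambda u$ and $\max u=1$. Put $\varphi=-\ln u$, and $\varphi=+\infty$ outside the interior of $B$. Then $\varphi$ is nonnegative and convex, its sublevel sets are compact subsets of the interior, and
$$\sum_zp_z\big(z^\top\nabla^2\varphi\,z-\langle\nabla\varphi,z\rangle^2\big)=\lambda. \tag{5}$$

Fix $\epsilon>0$ and set $\Phi(S)=\varphi\big(S/((1+\epsilon)Q)\big)$. On $QB$, its derivatives of order $i\le3$ are $O_\epsilon(Q^{-i})$.

Let the $y_t$ be independent uniform signs. The budget forces both possible values of $S_t$ to lie in $QB$ almost surely. Apply Lemma 3 to $s\mapsto\Phi(S_{t-1}+sz_t)$ at $s=0$, average using (5), and sum over $t$. This gives
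$$\mathbb ER(T)\ge\frac{\lambda T}{2(1+\epsilon)^2Q^2}-O_\epsilon\Big(\frac T{Q^3}+1\Big).$$
Since $\epsilon$ is arbitrary, the lower bound follows.

### E.3 Upper Bound for I.I.D. Features

Fix $0<\epsilon<1/(4\pi\Gamma)$. Let $\Psi$ be the scalar potential of Section 4.2 with $\kappa=4$, $c=16L^2$ and $a=1/(\epsilon Q)$. Then $\beta=e^{1/2}/4+1/16<1/2$. Put
$$q=\sigma(3)\le2\pi\epsilon Q+48L^2,\qquad Q'=Q-\Gamma q,$$
and define
$$P(S)=\min\Big\{\varphi(X/Q')+\sum_z\Psi(s_z)\ :\ X+\sum_zs_zz=S,\ \ |s_z|\le q\Big\}.$$
If $P(S)<\infty$, the minimum is attained and $\|S\|_B\le Q'+\Gamma q=Q$.

In each round, compute the minimizing split of $S_{t-1}$ and let $\xi=\nabla\varphi(X/Q')/Q'$. Write $g=f_t'(v_t)$. The policy has two cases.

**Case 1: $\xi^\top\Sigma\xi\le a^2$.** Play $v_t=-\langle\xi,z_t\rangle$.

Here $\nabla\varphi(X/Q')$ is bounded independently of $Q$. Convexity gives $\varphi(x)\le\varphi(0)+\langle\nabla\varphi(x),x\rangle$, so $X/Q'$ lies in a fixed compact subset of the interior of $B$. Also $v_t=O_\epsilon(1/Q)$ and $|g|\le1+O_\epsilon(1/Q)$. For large $Q$, replacing $X$ by $X+gz_t$ therefore gives a split of $S_t$ with finite value.

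Strong convexity gives $f_t(v_t)\le gv_t-v_t^2/2$. The term $gv_t$ cancels the first-order term in the Taylor expansion of $\varphi$. Since $\nabla^2\varphi\succeq0$, we obtain
$$f_t(v_t)+P(S_t)-P(S_{t-1})\le\frac{z_t^\top\nabla^2\varphi\,z_t-\langle\nabla\varphi,z_t\rangle^2}{2Q'^2}+O_\epsilon(Q^{-3}),$$
with the derivatives evaluated at $X/Q'$. By (5), the conditional mean is at most $\lambda/(2Q'^2)+O_\epsilon(Q^{-3})$.

**Case 2: $\xi^\top\Sigma\xi>a^2$.** Play $v_t=-\Psi'(s_{z_t})$, and write $r_z=|\Psi'(s_z)|$.

By Lemma 2, adding $g$ to $s_{z_t}$ gives a feasible split of $S_t$, and
$$f_t(v_t)+P(S_t)-P(S_{t-1})\le\frac{a^2-r_{z_t}^2}4 .$$
If some $|s_z|=q$, then $r_z=3$, so $\sum_zp_zr_z^2\ge9\min_zp_z\ge a^2$ for large $Q$. Otherwise, optimality of the split gives $\Psi'(s_z)=\langle\xi,z\rangle$ for all $z$, so $\sum_zp_zr_z^2=\xi^\top\Sigma\xi>a^2$. Either way, the conditional mean is at most zero.

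In both cases $P$ stays finite whatever the feature is, so the budget always holds. Since $P\ge0$ and $P(0)\le\varphi(0)$,
$$\mathbb ER(T)\le\frac{\lambda T}{2Q'^2}+O_\epsilon\Big(\frac T{Q^3}\Big)+\varphi(0).$$
Taking the limit and then letting $\epsilon\to0$ completes the proof. ∎

## F Proof of Corollary 1

Let $b_t$ be the iterates of projected online gradient descent on the unit ball. Under either assumption, this ball contains a minimizer of the total loss. These iterates have regret $O(\sqrt T)$ for convex Lipschitz losses [18], and $O(\ln T)$ for strongly convex losses with bounded gradients on the ball [19].

Assumption 2 holds around $b_t$ with gradient bound $1+L$. Under Assumption 1, for $\|v\|\ge4/\gamma$,
$$\langle\nabla\ell_t(b_t+v),v\rangle\ge\gamma(\|v\|-1)-1\ge\frac\gamma2\|v\|.$$
So Assumption 1 also holds around $b_t$, with different constants. The upper bounds in Appendices C.2 and D hold for every $T$, and adding them gives the claimed rates.

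For the lower bounds, regret against the best fixed point is at least regret against $0$. Theorems 1 and 2 thus give the terms involving $Q$ whenever $T/Q^2$ exceeds a large constant. Otherwise those terms are $O(\sqrt T)$ and $O(1)$, respectively. Finally, even without a budget, the minimax regret with bounded labels is $\Omega(\sqrt T)$ for the absolute loss [20] and $\Omega(\ln T)$ for the squared loss [21]. ∎

## G Proof of Lemma 2

We have $r=\chi(\|S\|)\le3$ and $\|g\|\le1+Lr\le4L$.

If $r\le2$, then $\|g\|\le3L\le c$, so $\|S+g\|\le\sigma(2)+c\le\sigma(3)$.

If $r>2$, strong convexity gives $\langle g,v\rangle\ge r^2-r\ge r^2/2$. Since $S=-\|S\|v/r$ and $\|S\|\ge cr$, we get $2\langle S,g\rangle\le-cr^2$. Also $\|g\|^2\le\frac94L^2r^2\le cr^2$. Hence $\|S+g\|\le\|S\|$, which proves the first claim.

For the second claim, strong convexity and $f(0)=0$ give
$$f(v)\le\langle g,v\rangle-\frac{r^2}2. \tag{6}$$
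The function $\chi$ is smooth, odd, and convex on $[0,\infty)$. Thus $\Psi$ is $C^2$, and the eigenvalues of its Hessian at radius $s$ are $\chi'(s)$ and $\chi(s)/s\le\chi'(s)$. By Taylor's theorem, for some $\tilde s\ge0$ within $4L$ of $\|S\|$,
$$\Psi(S+g)-\Psi(S)\le-\langle g,v\rangle+\frac12\chi'(\tilde s)(1+Lr)^2. \tag{7}$$
With $\tilde r=\chi(\tilde s)$, the Cauchy–Schwarz inequality gives
$$\chi'(\tilde s)(1+Lr)^2=\frac{(1+Lr)^2}{\kappa/(a^2+\tilde r^2)+c}\le\frac{a^2+\tilde r^2}{\kappa}+\frac{L^2r^2}c. \tag{8}$$
Finally, for $s\ge0$,
$$0\le\frac{d}{ds}\ln\big(a^2+\chi(s)^2\big)=\frac{2\chi(s)}{\kappa+c\,(a^2+\chi(s)^2)}\le\frac1{\sqrt{\kappa c}}.$$
So $a^2+\tilde r^2\le e^{4L/\sqrt{\kappa c}}(a^2+r^2)$, and (8) is at most $\beta(a^2+r^2)$. Adding (6) and (7) proves the lemma. ∎

## H Proof of Lemma 3

Let $\zeta=M/Q^3$ and $x=s+v$. Taylor's theorem and convexity give
$$\frac{\phi(x-1)+\phi(x+1)}2\ge\phi(x)+\frac{\phi''(x)}2-\frac\zeta6\ge\phi(s)+\phi'(s)v+\frac{\phi''(s)}2-\frac{\zeta|v|}2-\frac\zeta6 .$$
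Minimizing over $v$,
$$\frac{v^2}2+\phi'(s)v-\frac{\zeta|v|}2\ge-\frac12\Big(|\phi'(s)|+\frac\zeta2\Big)^2\ge-\frac{\phi'(s)^2}2-\frac{M^2}{Q^4}.$$
The lemma follows with $C_M=M^2+M/6$. ∎

## I Proof of Lemma 4

Let $\Lambda(\xi)=\max_{x\in K}\langle\xi,x\rangle$. By hypothesis, $K=K_z+[-\alpha,\alpha]z$, where $K_z=\{x:x+[-\alpha,\alpha]z\subseteq K\}$. Hence $\Lambda(\xi)-\alpha|\langle\xi,z\rangle|$ is the support function of $K_z$, and so is convex. Define
$$F(\xi)=\Lambda(\xi)-\alpha\sum_{z\in\mathcal Z}|\langle\xi,z\rangle|.$$

Take a line on which no point is orthogonal to two different features. Near each point of this line, all but at most one term of the sum are affine. So $F$ is locally convex on the line, and therefore convex on it.

Since the features are pairwise nonparallel, the excluded points form a finite union of subspaces of codimension two. The lines avoiding them are dense, so by continuity $F$ is convex on $\mathbb R^d$.

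It follows that $F(\xi)+F(-\xi)\ge2F(0)=0$. If $\xi$ has dual norm at most one, then $\Lambda(\pm\xi)\le1$, and so $\alpha\sum_z|\langle\xi,z\rangle|\le1$. The maximum of the sum over such $\xi$ is $\Gamma$. ∎
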